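# Short proofs of single-exponential recovery and a factor below two for metric k-median

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of both main theorems of a recent OpenAI manuscript on metric $k$-median. Suppose a supplied set of $h$ facilities contains distinct proxies, of small total error, for all but $M$ centers of an unknown solution of size $h$. A randomized algorithm then finds, with high probability, at most $h$ facilities costing at most $1+2/e+\varepsilon$ times that solution, in time $\exp(O_\varepsilon(M))$ times a polynomial. The proof uses one nonadaptive sample and applies to every finite rational metric. Separately, we obtain a randomized polynomial-time $1.99$ approximation by running a known style of iterative LP rounding for a bounded time. The only approximation results used without proof are a constant-factor algorithm, submodular maximization over a matroid, and the Li–Svensson reduction.

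## 1 Introduction

An instance of metric $k$-median has a finite client set $D$, a finite facility set $F$, a rational metric $d$ on their locations, and a budget $k\ge1$. Locations may coincide. Put $N=|D|+|F|$ and

$$\operatorname{cost}(S)=\sum_{p\in D}d(p,S),\qquad \operatorname{opt}_k=\min\{\operatorname{cost}(S):S\subseteq F,\ 1\le|S|\le k\}.$$

The manuscript [15] proves a recovery theorem and an approximation factor below $2$ for this problem. We prove both statements, in slightly stronger forms, by two short and independent arguments.

### 1.1 Recovery from a supplied solution

Let $O\subseteq F$ be a comparison solution of size $h\ge1$ and cost $P$. A nearest-center assignment divides the clients into clusters $C_i$, $i\in O$. The algorithm receives an *anchor* $S\subseteq F$, also of size $h$. Some centers $i\in O$ are *good* and have pairwise distinct *proxies* $\phi_i\in S$. The others are *bad*. Let $P_g$ be the cost in $O$ of the good clusters.

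**Theorem 1.1 (Recovery).** *Fix $\varepsilon>0$ and $0<\mu\le\min\{1/4,\varepsilon/12\}$. Suppose that at most $M$ centers are bad and*

$$\sum_{i\text{ good}}\ \sum_{p\in C_i}d(p,\phi_i)\le P_g+\mu P.$$

*Given the instance, $S$, $M$ and $\zeta\in(0,1)$, a randomized algorithm always returns at most $h$ facilities. With probability at least $1-\zeta$, their cost is at most $(1+2/e+\varepsilon)P$. The running time is $\exp(O_\varepsilon(M+1))\log(2/\zeta)$ times a polynomial in the input length.*

The case $M=\lfloor L_0\log N\rfloor$, with $L_0$ fixed, gives [15, Theorem 1.1]. That theorem also assumes polynomially bounded positive integer distances. We do not need this assumption.

### 1.2 A factor below two on general metrics

**Theorem 1.2 (Global bound).** *For every fixed $a>0$ there is a randomized algorithm for metric $k$-median, polynomial in the input length, whose output $S$ always has at most $k$ facilities and satisfies*

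$$\Pr\{\operatorname{cost}(S)\le1.99\operatorname{opt}_k\}\ge1-(N+2)^{-a},\qquad \mathbb E\operatorname{cost}(S)\le1.99\operatorname{opt}_k .$$

This is [15, Theorem 1.2] with $\sigma=1/100$. The constants are chosen for ease of checking, and the degree of the polynomial is very large.

### 1.3 Prior work and the ideas taken from it

The proofs in [15] extend the $(2+\varepsilon)$ approximation of Cohen-Addad, Grandoni, Lee, Schwiegelshohn and Svensson [7]. Three other routes below $2$ are known. Buhai et al. [2, 3] reach $1.95$ by combining a new greedy algorithm with an algorithm for stable instances. Byrka et al. [4] reach $1.9999$ by preprocessing the LP solution and taking the better of two roundings. A second OpenAI manuscript [16] gives a deterministic $1+2/e+\varepsilon$ approximation, which subsumes both theorems of [15]. Our contribution is the brevity of the proofs, and we invoke none of these results.

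For recovery, leader balls and submodular savings come from Cohen-Addad, Gupta, Kumar, Lee and Li [8]. Sampling clients by their cost in an approximate solution is standard [7, 9]. Random protection of anchor centers, color coding [1] of removals, and the division into a submodular part and a subset dynamic program are taken from [15, Section 5]. Color coding of deletions also appears in [3]. We dispense with the adaptive removals, amortized radius guesses and two stopping rules of [15, Sections 4 and 6].

For the global bound, the iterative rounding framework is due to Byrka, Guo, Hu, Li, Wan and Wang [5]. The tapered deletion probabilities, the form of the client potential and its one-step expansion are from [16], as presented by Hajiaghayi, Mahdian and Mirrokni [10, Section 3]. Their analysis rests on a two-parameter comparison theorem. With our fixed coefficients, an elementary estimate replaces it.

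Splitting large steps and biasing the process to control the facility count are ideas of [4]. There the accumulated bias is controlled by first making all LP values multiples of a constant. We avoid that preprocessing by stopping early. We then finish with a rounding of Harris, Li, Pensyl, Srinivasan and Trinh [11], which builds on [13] and which we reprove.

### 1.4 Proof overview

Section 3 first enlarges the anchor until its cost is $O(P)$. One sample then yields balls around the missing comparison centers, and these balls give the clients fallback distances. A client much closer to its anchor center than to any fallback is treated as sitting at that center. This rule also makes the clients overlooked by the sample harmless. Color coding turns each required deletion into one more demand to be served, and what remains is to choose one facility for each missing center.

Section 4 repeatedly opens a random piece of the LP solution and deletes nearby pieces. One potential controls the number of facilities, and another controls each client's cost. The bias needed for the first potential lets the second grow slowly, so we stop after a bounded time. By then the surviving pieces carry a tiny share of the LP cost. Section 5 rounds them, losing a factor $9$ on that share only, and removes the constant surplus of facilities.

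## 2 Conventions and external results

We write $x^+=\max\{x,0\}$ and $d(x,\varnothing)=\infty$. Ties are broken by a fixed order. Rational probabilities are simulated with fair bits to exponentially small error, which is absorbed in the failure probabilities. Besides linear programming, we use three published theorems.

**Theorem 2.1 (Jain–Vazirani [12]).** *Metric $k$-median has a deterministic polynomial-time $6$ approximation.*

**Theorem 2.2 (Calinescu–Chekuri–Pál–Vondrák [6]).** *Given a matroid and a nonnegative monotone submodular function by oracles, a randomized polynomial-time algorithm finds an independent set whose expected value is at least $1-1/e$ times the maximum.*

**Theorem 2.3 (Li–Svensson [14]).** *Fix $\rho>1$, $\varepsilon>0$ and an integer $c\ge1$. Suppose a subroutine returns, on every instance, at most $k+c$ facilities of cost at most $\rho\operatorname{opt}_k$. Then a polynomial-time algorithm making $N^{O(c/\varepsilon)}$ calls to it returns at most $k$ facilities of cost at most $(\rho+\varepsilon)\operatorname{opt}_k$.*

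## 3 Recovery from one sample

This section proves Theorem 1.1. Replace every good center by its proxy. The resulting set has at most $h$ members, omits at most $M$ members of $S$, and costs at most $(1+\mu)P$. **For the rest of the section, $O$ and $P$ denote this set and its cost.** Since $(1+\mu)(1+2/e+\varepsilon/2)\le1+2/e+\varepsilon$, it suffices to reach cost $(1+2/e+\varepsilon/2)P$.

### 3.1 Enlarging the anchor

**Lemma 3.1 (Enlarged anchor).** *In polynomial time one can find $T\supseteq S$ with $|T\setminus S|\le M+1$ and $\operatorname{cost}(T)\le6P$.*

*Proof.* Contract $S$ to one location, obtaining the distances $d'(x,y)=\min\{d(x,y),\,d(x,S)+d(y,S)\}$. The set $O\setminus S$ together with one member of $S$ has size at most $M+1$ and $d'$-cost at most $P$. Theorem 2.1 gives a set $Y$ of size at most $M+1$ and $d'$-cost at most $6P$. Take $T=S\cup Y$, and note that $d(p,T)\le d'(p,Y)$. ∎

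Put $t_p=d(p,T)$ and $W=\sum_pt_p\le6P$. The centers to be kept, removed and added are

$$K=T\cap O,\qquad R=T\setminus O,\qquad B=O\setminus T.$$

Write $q=|R|\le2M+1$ and $b=|B|\le M$. The algorithm tries all pairs $(q,b)$ in this range with $1\le|T|-q+b\le h$. Fix a rational $0<\gamma\le\min\{\varepsilon,1\}/200$.

### 3.2 One trial and its completion

To *guess* means to branch over all possibilities. A trial has five steps.

1. **Sample.** Draw $\lceil(M+1)/\gamma^2\rceil$ clients independently with probabilities $t_p/W$, or none if $W=0$. Guess a subset $A$ of the sample.

2. **Label.** Each member of $T$ is independently *safe* with probability $1-\gamma^2$, and otherwise receives a uniform label in $\{1,\dots,q\}$. If $q=0$, all are safe. Let $Z$ be the safe set. Abandon the trial if some label is unused.

3. **Choose slots.** Define the *leaders* and their scales by
$$L=A\cup\{s\in T:d(w,s)<d(w,Z)\text{ for some }w\in A\},\qquad \lambda_x=\min_{w\in A}\bigl(d(x,w)+t_w\bigr).$$
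Abandon the branch if $|L|>b+q$. Guess at most $b$ leaders $x$, each with a radius $r=j\gamma\lambda_x$ for an integer $0\le j\le\lceil\gamma^{-3}\rceil$. Each gives a *ball slot* $\{f\in F:d(x,f)\le r\}$, which must be nonempty. Add *free slots*, equal to $F$, until there are $b$ slots.

4. **Form demands.** The *fallback* $\beta(y)$ of a point $y$ is the minimum of $d(y,Z)$, the diameter of the metric, and $d(y,x)+r$ over all ball slots. Call a client $p$ *attached* if $t_p\le\gamma\beta(p)$. Let $n_s$ count the attached clients whose nearest member of $T$ is $s$. The *demands* are the unattached clients $p$ and the labels $\ell$. For $X\subseteq F$ their costs are
$$c_p(X)=\min\{\beta(p),d(p,X)\},\qquad c_\ell(X)=\min_{s\text{ labeled }\ell}n_s\min\{\beta(s),d(s,X)\}.$$

5. **Complete.** Guess a color, red or blue, for every slot and label. All unattached clients are red. Apply Lemma 3.2.

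A trial has $\exp(O_\varepsilon(M+1))$ branches.

**Lemma 3.2 (Completion).** *In $3^q$ times polynomial time, a branch yields a nonempty set $U\subseteq F$ with $|U|\le h$ and the following property. Choose any one facility from each slot, and let $X^*_{\rm red}$ and $X^*_{\rm blue}$ be the choices of each color. Then*

$$\mathbb E\operatorname{cost}(U)\le\sum_{p\text{ attached}}t_p+\sum_{u\text{ blue}}c_u(X^*_{\rm blue})+\sum_{u\text{ red}}\Bigl[(1-\tfrac1e)\,c_u(X^*_{\rm red})+\tfrac1e\,c_u(\varnothing)\Bigr].\tag{3.1}$$

*Proof.* For every demand $u$, the value $c_u(X)$ is the minimum of $c_u(\varnothing)$ and the numbers $c_u(\{f\})$, $f\in X$.

Let $F_1,F_2,\dots$ be the blue slots. For sets $I$ of blue labels compute

$$H_0(I)=\sum_{\ell\in I}c_\ell(\varnothing),\qquad H_j(I)=\min_{J\subseteq I,\ f\in F_j}\Bigl(H_{j-1}(I\setminus J)+\sum_{\ell\in J}c_\ell(\{f\})\Bigr).$$

This finds one facility per blue slot minimizing the total cost of the blue demands.

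On disjoint copies of the red slots, the saving $\sum_{u\text{ red}}(c_u(\varnothing)-c_u(X))$ is a sum of maxima of nonnegative weights. It is therefore monotone and submodular. Apply Theorem 2.2 with at most one choice per slot, and fill unused slots arbitrarily. If $X$ consists of the choices of both colors, then $\mathbb E\sum_uc_u(X)$ is at most the last two sums in (3.1).

For each label $\ell$, delete from $T$ a center attaining $c_\ell(X)$. Then add $X$. The result $U$ is nonempty and has size at most $|T|-q+b\le h$. It contains $Z$ and meets every ball slot, so $d(y,U)\le\min\{\beta(y),d(y,X)\}$ for every point $y$. An unattached client thus pays at most $c_p(X)$. An attached client pays at most $t_p$, plus $d(s,U)$ if its center $s$ was deleted. These additional payments total at most $\sum_\ell c_\ell(X)$. ∎

### 3.3 A favorable branch

For a point $x$, let $o(x)$ be its nearest member of $O$ and put $d_x=d(x,O)$. For $i\in B$ let

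$$\sigma_i=\min\{d_s:s\in R,\ o(s)=i\},$$

attained by $s_i$. If there is no such $s$, put $\sigma_i=\infty$.

A client $p$ with $o(p)=i\in B$ is *exposed* if $\sigma_i<d_p$ and $d_p+\sigma_i<d(p,K)$. Its proposed leader is $v_p=s_i$ if it is exposed, and $v_p=p$ otherwise. In both cases

$$o(v_p)=i,\qquad d_{v_p}\le d_p,\qquad d(p,v_p)\le2d_p.$$

Finally put $\xi_p=\gamma(2d_p+t_p)$ for every client, so that $\sum_p\xi_p\le8\gamma P$.

**Lemma 3.3 (Favorable branch).** *With probability $\exp(-O_\varepsilon(M+1))$, the trial with the correct $(q,b)$ has guesses in Steps 1–3 for which the following holds. There is a client set $E$ with $\sum_{p\in E}t_p\le25\gamma^2P$ such that:*

1. *every label is carried by exactly one member of $R$, and $d(x,Z)=d(x,K)$ for all $x\in R\cup(D\setminus E)$;*
2. *the slots can be indexed as $F_i$, $i\in B$, with $i\in F_i$;*
3. *if $p\notin E$ and $o(p)=i\in B$, then $F_i$ is a ball slot of radius $r_i\le d_{v_p}+\xi_p$.*

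*Proof.* **The sample.** For $i\in B$, list the clients with $o(p)=i$ and $t_p>\gamma^2d_p$ in increasing order of $d_{v_p}+\xi_p$. Let $w_i$ be the first sampled client in this list, if there is one, and take $A$ to consist of the $w_i$.

A listed client is *missed* if neither it nor an earlier client of its list is sampled. With $n$ draws, the missed clients of one list have expected $t$-weight at most $W\int_0^1(1-u)^n\,du\le W/n$. There are at most $M$ lists. Hence, with probability at least $1/2$, the total missed weight is at most $2\gamma^2W$. Fix such a sample.

**The labels.** Require that $R$ receive $q$ distinct labels and that, if $K\ne\varnothing$, the member of $K$ nearest to each point of $R\cup A$ be safe. Since $q!\ge(q/e)^q$, this event has probability at least $(\gamma^2/e)^q(1-\gamma^2)^{q+b}$.

Conditionally on it, each member of $K$ is unsafe with probability at most $\gamma^2$. So with conditional probability at least $1/2$, the clients whose nearest member of $K$ is unsafe have $t$-weight at most $2\gamma^2W$. Let $E$ consist of these clients, the missed clients, and the clients with $t_p\le\gamma^2d_p$. Its weight is at most $4\gamma^2W+\gamma^2P\le25\gamma^2P$. As $Z\subseteq K$, item 1 follows.

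**The balls.** We also have $d(w,Z)=d(w,K)$ for $w\in A$. Therefore $L\subseteq A\cup R$ and $|L|\le b+q$. Let $w=w_i$ and $x=v_w$. Then $x\in L$, because for exposed $w$ we have $d(w,s_i)\le d_w+\sigma_i<d(w,Z)$.

Every $w'\in A$ satisfies $d_x\le d(x,w')+d_{w'}\le d(x,w')+t_{w'}/\gamma^2$, so $d_x\le\lambda_x/\gamma^2$. Also $0<\lambda_x\le2d_w+t_w$. Rounding $d_x$ up to a multiple of $\gamma\lambda_x$ therefore gives an allowed radius with

$$d(x,i)=d_x\le r_i\le d_{v_w}+\xi_w.$$

These leaders are distinct, since $o(x)=i$. Give each remaining member of $B$ a free slot. This proves item 2. A client as in item 3 is listed and not missed, so $w_i$ exists and comes no later in the list. This proves item 3. ∎

### 3.4 The completion charges

**Lemma 3.4 (Charge bound).** *For the guesses of Lemma 3.3, some coloring in Step 5 gives $\mathbb E\operatorname{cost}(U)\le(1+2/e+61\gamma)P$.*

*Proof.* In (3.1), choose $i$ from the slot $F_i$. If this is a ball slot, the triangle inequality gives

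$$\beta(y)\le d(y,i)+2r_i\quad\text{for every point }y.\tag{3.2}$$

We average over random colorings. Free slots are blue. A ball slot $F_i$ is red with probability $\theta_i$, where $\theta_i=1$ if $r_i\le\sigma_i$ and $\theta_i=\sigma_i/r_i$ otherwise. The label of $s\in R$ takes the color of $F_{o(s)}$, or blue if $o(s)\in K$. The *charge* of a demand is the average of its term in (3.1).

**Small terms.** For $p\notin E$, Lemma 3.3 and (3.2) give $\beta(p)\le d_p$ if $o(p)\in K$, and $\beta(p)\le3d_p+2\xi_p$ otherwise. Hence

$$\sum_{p\text{ attached}}t_p\le25\gamma^2P+\gamma(3+16\gamma)P\le4\gamma P.\tag{3.3}$$

An unattached client in $E$ is charged at most $\beta(p)<t_p/\gamma$. These charges total at most $25\gamma P$.

**Labels.** Let $s\in R$ and $i=o(s)$. If $i\in K$, then $\beta(s)\le d_s$. So whenever the label of $s$ is blue, its term is at most $n_sd_s$. When it is red, its term is at most $n_s(d_s+2r_i/e)$ by (3.2). Since $\theta_ir_i\le\sigma_i\le d_s$, the charge is at most $(1+2/e)n_sd_s$. By the triangle inequality and (3.3), all labels together are charged at most

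$$(1+2/e)\sum_{p\text{ attached}}(d_p+t_p)\le(1+2/e)\sum_{p\text{ attached}}d_p+8\gamma P.$$

**Unattached clients outside $E$.** If $o(p)\in K$, the charge is at most $d_p$. Otherwise put $i=o(p)$ and $\Delta=(\beta(p)-d_p)^+\le2r_i$. The charge is at most $d_p+\Delta(\theta_i/e+1-\theta_i)$. We claim that

$$\Delta(\theta_i/e+1-\theta_i)\le2r_i/e+2\xi_p.$$

This is clear when $\theta_i=1$, so assume $\sigma_i=\theta_ir_i<r_i$.

- If $p$ is exposed or $d_p\le\sigma_i$, then $d_{v_p}\le\sigma_i$. Thus $(1-\theta_i)r_i=r_i-\sigma_i\le\xi_p$, and the claim follows from $\Delta\le2r_i$.
- Otherwise $\beta(p)\le d(p,K)\le d_p+\sigma_i$, so $\Delta\le\theta_ir_i$. The left side is then at most $r_i(1/e+1/4)\le2r_i/e$.

As $r_i\le d_p+\xi_p$, the charge is at most $(1+2/e)d_p+3\xi_p$. Summing all contributions bounds the average of (3.1) by $(1+2/e)P+(4+25+8+24)\gamma P$. Some coloring is no worse than the average. ∎

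*Proof of Theorem 1.1.* We have $61\gamma\le\varepsilon/3$. By Lemmas 3.3 and 3.4 and Markov's inequality, a trial with the correct $(q,b)$ finds a set of cost at most $(1+2/e+\varepsilon/2)P$ with probability $\exp(-O_\varepsilon(M+1))$. Run $\exp(O_\varepsilon(M+1))\log(2/\zeta)$ trials for every pair $(q,b)$, and return the cheapest set among $S$ and their outputs. Every candidate has at most $h$ facilities. ∎

## 4 Iterative rounding for a bounded time

We turn to Theorem 1.2, with fresh notation. The process below combines the tapered deletions of [16, 10] with the biased steps of [4].

Keep one facility at each location. We may assume $D\ne\varnothing$ and $k<|F|$, since otherwise the problem is trivial. Solve the relaxation

$$\min\Bigl\{\sum_{p,f}d(p,f)x_{pf}:\ \sum_fx_{pf}=1,\quad 0\le x_{pf}\le y_f\le1,\quad \sum_fy_f\le k\Bigr\}.$$

### 4.1 Tokens and rounds

Put $\eta=10^{-5}$ and $Q=N/\eta$. Place $\lceil Qy_f\rceil\le Q$ *tokens* at each facility $f$. There are between $Q$ and $Q(k+1)$ tokens in all. Let $A_p$ be the $Q$ tokens nearest to client $p$, and let $C_p$ be their mean distance from $p$. Then $\sum_pC_p\le\operatorname{opt}_k$. **The symbol $\sum^*$ denotes a sum over live tokens, divided by $Q$.**

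Initially all tokens are live, and the open set $X$ consists of one arbitrary facility. We perform $10Q$ rounds, but *stop early* if fewer than $Q$ tokens are live at the start of a round.

In a round, choose for each live token $i$ a radius $r_i>0$ such that

$$q_{hi}=\min\bigl\{1,\ 4(1-d(h,i)/r_i)^+\bigr\}\quad\text{satisfies}\quad\sum\nolimits^*_hq_{hi}=1.\tag{4.1}$$

The sum is continuous and piecewise linear in $1/r_i$. It is at most $1$ for small $r_i$ and at least $1$ for large $r_i$. So a suitable rational radius can be computed in polynomial time. By definition,

$$q_{hi}>0\ \Rightarrow\ d(h,i)\le r_i(1-q_{hi}/4),\qquad q_{hi}<1\ \Rightarrow\ d(h,i)\ge r_i(1-q_{hi}/4).\tag{4.2}$$

The *load* of a live token $h$ is $\ell_h=\sum^*_iq_{hi}$. By (4.1), the average load is $1$. Set

$$(\lambda_h,\kappa_h)=\begin{cases}(1,\ 1)&\text{if }\ell_h\le1,\\(1+\eta+\eta\ell_h,\ 1+2\eta)&\text{if }\ell_h>1,\end{cases}\qquad \pi_{hi}=\frac{\kappa_h}{\lambda_h}\,q_{hi}\le q_{hi}.$$

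Select at most one live token, taking $h$ with probability $\lambda_h/Q^2$. These probabilities total at most $(1+2\eta)(k+1)/Q\le1$. If $h$ is selected, add its facility to $X$ and delete each live token $i$ independently with probability $\pi_{hi}$.

By (4.1), each round deletes a given live token with probability at least $1/Q$. Thus for every token $i$,

$$\Pr\{\text{there is no early stop and $i$ survives}\}\le e^{-10}.\tag{4.3}$$

### 4.2 The facility count

**Lemma 4.1 (Constant surplus).** *Let $n$ be the number of live tokens and put $\theta=\eta^2/2$. With probability at least $1-e^{-7}$, the final state has $|X|+n/Q\le k+3+7/\theta$.*

*Proof.* We show that $\Gamma=e^{\theta|X|}(1-\theta/Q)^{-n}$ is a supermartingale. Given that $h$ is selected, the expected factor by which $\Gamma$ changes is at most

$$e^\theta\prod_i(1-\theta\pi_{hi}/Q)\le e^{\theta z_h},\qquad\text{where } z_h=1-\kappa_h\ell_h/\lambda_h.$$

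If $\ell_h\le1$, then $z_h=1-\ell_h\in[0,1]$. Otherwise $\lambda_hz_h=-(1+\eta)(\ell_h-1)$ and $|z_h|\le(1+\eta)/\eta$. Since the average load is $1$, the sums $\sum_h(1-\ell_h)^+$ and $\sum_h(\ell_h-1)^+$ have a common value $G$. Therefore

$$\sum_h\lambda_hz_h=-\eta G,\qquad\sum_h\lambda_hz_h^2\le G+\frac{(1+\eta)^2}{\eta}\,G\le\frac{2G}\eta.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\sum_h\lambda_h(e^{\theta z_h}-1)\le-\theta\eta G+2\theta^2G/\eta=0$, as required.

Initially $\ln\Gamma\le\theta+Q(k+1)(\theta/Q+\theta^2/Q^2)\le\theta(k+3)$. At all times $\ln\Gamma\ge\theta(|X|+n/Q)$. Markov's inequality completes the proof. ∎

### 4.3 The connection cost

Fix a client $p$, and write $d_i=d(p,i)$ and $b=d(p,X)$. For a set $A\subseteq A_p$ of live tokens, put

$$s=|A|/Q,\qquad V=\sum\nolimits^*_{i\in A}d_i,\qquad\alpha=1.48+s/2,\qquad\varphi(A)=(1-s)b+\alpha V.$$

The potential of $p$ is $\Phi=\min_A\varphi(A)$. It is used only in the analysis. Taking $A=A_p$ shows that initially $\Phi\le1.98\,C_p$.

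**Lemma 4.2 (Slow growth).** *From any state, one round increases $\Phi$ by at most $7\eta\Phi/Q$ in expectation.*

*Proof.* Fix a minimizing set $A$. Throughout the proof, $i$ and $j$ range over $A$. Every $d_i$ is at most $b$, since otherwise dropping $i$ would decrease $\varphi$. Let $\Phi'$ be the potential after the round.

**A token $h\in A$ is selected.** Put $g_{hi}=(d_h-\alpha d_i)^+$. The new value of $b$ is at most $d_h$. Evaluating $\varphi$ at the survivors with $g_{hi}>0$ gives

$$\mathbb E[\Phi'-\Phi\mid h]\le\Bigl(d_h-\sum\nolimits^*_ig_{hi}-\Phi\Bigr)+\sum\nolimits^*_i\pi_{hi}g_{hi}.$$

The parenthesis equals $(1-s)d_h+\sum^*_i\min\{d_h,\alpha d_i\}-\Phi$, which is at most zero. Since $\lambda_h\ge\kappa_h$, it follows that

$$\lambda_h\,\mathbb E[\Phi'-\Phi\mid h]\le\kappa_hu_h,\qquad u_h:=d_h-\Phi-\sum\nolimits^*_i(1-q_{hi})g_{hi}.\tag{4.4}$$

**A token $h\notin A$ is selected.** Evaluate $\varphi$ at all survivors of $A$. If the deletions reduce $s$ by $x$ and $V$ by $U$, then

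$$\Phi'-\Phi\le x\min\{b,d_h\}-\alpha U-xV/2+xU/2.$$

Independence and $2\pi_{hi}\pi_{hj}\le\pi_{hi}^2+\pi_{hj}^2$ give

$$\mathbb E[xU\mid h]\le\sum\nolimits^*_i\pi_{hi}\bigl(\pi_{hi}(V+sd_i)/2+d_i/Q\bigr).$$

Put $c_{hi}=\min\{b,d_h\}-\alpha d_i-V/4+q_{hi}sd_i/4$. Using $\pi_{hi}\le q_{hi}\le1$, we obtain

$$\lambda_h\,\mathbb E[\Phi'-\Phi\mid h]\le\kappa_hu_h+\sum\nolimits^*_iq_{hi}d_i/Q,\qquad u_h:=\sum\nolimits^*_iq_{hi}c_{hi}.\tag{4.5}$$

**The sum without bias.** We claim that $\sum^*_hu_h\le0$. When $q_{hi}>0$ we have two bounds on $c_{hi}$:

$$c_{hi}\le b-\alpha d_i+(sd_i-V)/4,\qquad c_{hi}\le\max\{r_i,d_i\}-(\alpha-1)d_i-V/4.$$

The second uses $d_h\le d_i+r_i(1-q_{hi}/4)$, from (4.2). By (4.1),

$$\sum\nolimits^*_{h\notin A}q_{hi}=(1-s)+\sum\nolimits^*_j(1-q_{ji}).$$

Apply the first bound with weight $1-s$ and the second with the remaining weight. Summed over $i$, the first contributes $(1-s)(sb-\alpha V)$. The terms $d_h-\Phi$ in (4.4) contribute $V-s\Phi$. These two quantities add up to $(1-\alpha)V$, so

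$$\sum\nolimits^*_hu_h\le(1-\alpha)V+\sum\nolimits^*_i\sum\nolimits^*_j(1-q_{ji})\Bigl[\max\{r_i,d_i\}-(\alpha-1)d_i-g_{ji}-V/4\Bigr].\tag{4.6}$$

If $q=q_{ji}<1$, then (4.2) and $d(j,i)\le d_i+d_j$ give $\max\{r_i,d_i\}\le(d_i+d_j)\bigl(1+\frac q{4-q}\bigr)$. Also $\frac{q(1-q)}{4-q}\le\frac1{12}$ and $\alpha\le2$. Hence each summand of (4.6) is at most

$$\frac{d_i+d_j}{12}+(2-\alpha)d_i+\bigl(\min\{d_j,2d_i\}-V/4\bigr)^+.$$

Call $i\in A$ *far* if $d_i>V/4$, and let $mQ$ be the number of far tokens, so $m\le s$. The last term vanishes unless $j$ is far. It is then at most $d_j-V/4$ if $i$ is far, and at most $V/4$ otherwise. Its double sum is thus at most

$$m(V-mV/4)+m(s-m)V/4\le(s-s^2/4)V,$$

because the left side is nondecreasing in $m\in[0,s]$. Substituting this in (4.6), with $\alpha=1.48+s/2$, proves the claim:

$$\sum\nolimits^*_hu_h\le\Bigl(1-\alpha+\bigl(\tfrac{19}6-\alpha\bigr)s-\tfrac{s^2}4\Bigr)V\le\bigl(-0.48+1.2s-0.75s^2\bigr)V=-\tfrac34\bigl(s-\tfrac45\bigr)^2V.$$

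**The effect of the bias.** We have $u_h\ge-\Phi$ for $h\in A$, and $c_{hi}\ge-2d_i-V/4$ for $h\notin A$. The claim and (4.1) now give

$$\sum\nolimits^*_hu_h^+\le\sum\nolimits^*_h(-u_h)^+\le\Phi+\tfrac94V\le3\Phi.$$

Since $1\le\kappa_h\le1+2\eta$, it follows that $\sum^*_h\kappa_hu_h\le6\eta\Phi$. The remaining terms in (4.5) total at most $V/Q\le\eta\Phi$. Consequently

$$\mathbb E[\Phi'-\Phi]=\frac1Q\sum\nolimits^*_h\lambda_h\,\mathbb E[\Phi'-\Phi\mid h]\le\frac{7\eta\Phi}Q.\qquad∎$$

There are at most $10Q$ rounds, so the final potential satisfies

$$\mathbb E\,\Phi\le1.98\,e^{70\eta}\,C_p.\tag{4.7}$$

## 5 The surviving tokens and the final algorithm

By (4.3), we can now afford a constant-factor loss on $V$. The other part of the potential, $(1-s)b$, must keep coefficient one. The rounding of [11] has exactly these properties.

### 5.1 Rounding the survivors

**Lemma 5.1 (Coverage rounding, after [11]).** *From $n$ live tokens one can sample, in polynomial time, a set $Y$ of at most $n/Q+1$ facilities such that, for every client $p$ and every $r\ge0$,*

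$$\Pr\{d(p,Y)\le9r\}\ge|J(p,r)|/Q,\qquad\text{where } J(p,r)=\{i\in A_p\text{ live}:d(p,i)\le r\}.$$

*Proof.* It suffices to treat the pairs $(p,r)$ for which $r$ is the distance from $p$ to a live token of $A_p$. Call such a pair a *request*, with radius $r$ and token set $J(p,r)$. Give every live token weight $1/Q$, so that every request has weight at most $1$. All requests start as *waiting*. Repeatedly apply the first available rule.

1. If a waiting request of radius $r$ has weight $1$, *hold* it. Permanently *release* every other waiting or held request that meets it and has radius at least $r/2$.
2. Take two tokens of fractional weight that lie in the same held set, or both outside all held sets. Shift weight from one to the other until a token becomes integral or a waiting request reaches weight $1$. Choose the direction at random so that the expected change is zero.

There are polynomially many steps, and all weights remain multiples of $1/Q$.

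Suppose a request of radius $r$ becomes held and meets a currently held request of radius $r'$. The latter did not release it, so $r<r'/2$, and the latter is now released. Thus held sets are disjoint and keep weight $1$. Moreover, a held request is released only by one of less than half its radius.

At termination each held set contains a token of weight $1$, and at most one token is fractional. Let $Y$ consist of the facilities of the tokens with positive weight. Total weight is conserved, so $|Y|\le n/Q+1$.

If a request of radius $r$ was ever held, all its tokens are within $4r$ of $Y$. Indeed, the distance is at most $2r$ if it is still held. Otherwise it is at most $2r+4(r/2)$, by induction on the radius. It follows that any request that stopped waiting has $d(p,Y)\le r+4(2r)=9r$.

The weight of a request, frozen when it stops waiting, is a martingale in $[0,1]$. If $d(p,Y)>9r$, the request is still waiting at the end and has weight zero. Hence its initial weight is at most $\Pr\{d(p,Y)\le9r\}$. ∎

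### 5.2 Restoring the budget

**Proposition 5.2 (Pseudo-approximation).** *There are an absolute constant $c$ and a randomized polynomial-time algorithm that, with probability at least $10^{-3}$, returns at most $k+c$ facilities of cost at most $1.986\operatorname{opt}_k$.*

*Proof.* Run the process of Section 4 and return $X\cup Y$, with $Y$ chosen as follows. For a client $p$, let $A$ attain its final potential.

After an early stop, fewer than $Q$ tokens are live. Choose at most one of them, each with probability $1/Q$, and let $Y$ contain its facility. The expected cost of $p$ is then at most $V+(1-s)b\le\Phi$.

Otherwise take $Y$ from Lemma 5.1. The expected cost of $p$ is

$$\int_0^b\Pr\{d(p,Y)>t\}\,dt\le\int_0^b\Bigl(1-s+\sum\nolimits^*_{i\in A}\mathbf 1[9d_i>t]\Bigr)dt\le(1-s)b+9V\le\Phi+8V.$$

Now average over the process, using (4.7) for $\Phi$ and (4.3) for the extra term $8V$. Summing over clients gives

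$$\mathbb E\operatorname{cost}(X\cup Y)\le(1.98\,e^{70\eta}+8e^{-10})\operatorname{opt}_k\le1.982\operatorname{opt}_k.$$

By Markov's inequality, the cost is at most $1.986\operatorname{opt}_k$ with probability at least $0.002$. Take $c=4+\lceil7/\theta\rceil$. By Lemma 4.1, $|X\cup Y|>k+c$ has probability at most $e^{-7}<0.001$. ∎

*Proof of Theorem 1.2.* Put $\zeta=\min\{(N+2)^{-a},10^{-4}\}$. Apply Theorem 2.3 with $\rho=1.986$ and $\varepsilon=0.002$. Answer each call by repeating Proposition 5.2 and keeping the cheapest output of size at most $k+c$. There are polynomially many calls, so $O_a(\log(N+2))$ repetitions per call make all of them succeed with probability at least $1-\zeta$.

Discard the run if a call has no answer, if the reduction exceeds its time bound, or if its output is infeasible. Return the cheaper of its output, if any, and the solution of Theorem 2.1. The result always has at most $k$ facilities and cost at most $6\operatorname{opt}_k$. With probability at least $1-\zeta$, its cost is at most $1.988\operatorname{opt}_k$. Its expected cost is therefore at most $(1.988+6\zeta)\operatorname{opt}_k\le1.99\operatorname{opt}_k$. ∎
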